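# The cost of time invariance in equality-constrained convex optimization with bounded coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-domain synthesis of optimization algorithms searches over linear time-invariant (LTI) systems. For unconstrained quadratic problems, this restriction loses nothing. We show that under linear equality constraints it can cost a power of the condition number. We consider smooth, strongly convex objectives whose Hessian stays within relative error $\gamma$ of an unknown matrix that does not couple the null space and the range of the constraint matrix. Algorithms form linear combinations of one gradient and one matrix-vector product per iteration. Let $\kappa_f$ and $\kappa_E$ be the condition numbers of the objective and the constraint matrix. For fixed $\gamma\in(0,1)$ and $\kappa_E\ge\kappa_f/2$, the best LTI algorithm needs $\Theta(\kappa_f^{\alpha}\sqrt{\kappa_E})$ iterations per digit of accuracy, where $\alpha=\pi/(4\pi-4\arcsin\gamma)\in(1/4,1/2)$. The best time-varying algorithm needs $\Theta(\sqrt{\kappa_E}\log\kappa_f)$. The LTI lower bound allows unlimited memory and holds for quadratics in two variables. Coefficients of period four already beat it by a power of $\kappa_f$.

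## I. Introduction

Modeling an optimization algorithm as a transfer function makes it possible to optimize over all LTI algorithms at once [3], [4], [5]. The resulting limits are fundamental only if time-varying algorithms cannot do better. In control they sometimes can, since periodic compensators may enlarge gain margins [6]. Wu, Chen, Jovanović, and Georgiou [5] examined whether this effect carries over to unconstrained quadratic optimization. They showed that it does not: no periodic method beats the heavy-ball rate.

Ozaslan, Wu, Chen, Georgiou, and Jovanović [1] brought LTI synthesis to linear equality constraints. They split the feedback loop into two subsystems, on the null space and on the range of the constraint matrix, which interact only through the gradient. Their algorithm needs $O(\kappa_f)$ iterations per digit when $\kappa_E<\kappa_f/2$. They leave open the removal of this restriction and the characterization of performance limits. The sequel [2] obtains $O(\max(\kappa_f,\kappa_E))$ with a fixed number of products per iteration. With arbitrary interaction between the subsystems, the optimal number of products per digit is $\Theta(\sqrt{\kappa_f\kappa_E})$ [7], [8].

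In this paper, we bound the interaction by a parameter $\gamma\in[0,1)$ and determine how much faster algorithms can then be. The answer depends on whether they are time-invariant. For fixed $\gamma>0$ and $\kappa_E\ge\kappa_f/2$, which is the range not covered by [1], we obtain the following.

| Algorithm class | Iterations per digit | Theorems |
|---|---|---|
| LTI, any order | $\Theta(\kappa_f^{\alpha}\sqrt{\kappa_E})$, with $\alpha=\dfrac{\pi}{4(\pi-\arcsin\gamma)}$ | 1, 2 |
| Even period $p$ | $O(p^2\kappa_f^{1/p}\sqrt{\kappa_E})$ | 3 |
| All linear-span algorithms | $\Theta(\sqrt{\kappa_E}\log\kappa_f)$ | 3, 4 |

The closest earlier separation that we know is due to Arjevani and Shamir [9], who showed that stationary methods cannot accelerate on smooth convex functions without strong convexity. Here the problems are strongly convex, all class parameters are known, and both kinds of algorithm converge linearly. The gap comes from the two interpolation conditions identified in [1], which a single transfer function must meet at once.

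Section II defines the problem and algorithm classes. Section III treats LTI algorithms, Section IV treats time-varying ones, and Section V lists what remains open. Two technical proofs are in the Appendix.

## II. Problem formulation and classes of algorithms

Following [1], we study
$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad Ex=0. \tag{1}
$$
Let $x^\star$ be the solution, $P$ the orthogonal projector onto the null space $\mathcal N(E)$, and $P_\perp=I-P$ the projector onto the range $\mathcal R(E)$.

**Assumption 1.** $E=E^\top\succeq0$, and its nonzero eigenvalues lie in $[\underline\sigma,\bar\sigma]$, where $\underline\sigma>0$.

**Assumption 2.** $f$ is $m$-strongly convex and $\nabla f$ is $L$-Lipschitz.

**Assumption 3.** There is a matrix $B\succ0$ with $BP=PB$ such that $f(x)-\frac{1-\gamma}2x^\top Bx$ and $\frac{1+\gamma}2x^\top Bx-f(x)$ are convex.

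We write $\mathcal P_\gamma$ for the class of these problems, in all dimensions. The designer knows $m,L,\underline\sigma,\bar\sigma,\gamma$, but not $B$. Throughout, $\kappa_f=L/m\ge2$, $\kappa_E=\bar\sigma/\underline\sigma\ge4$, and
$$
\beta=\frac{1+\gamma}{1-\gamma},\qquad \nu=2-\frac2\pi\arcsin\gamma\in(1,2],\qquad \alpha=\frac1{2\nu}.
$$
The letter $C$ denotes constants that depend only on $\gamma$.

Assumption 3 is the only addition to the setting of [1], and it is automatic for $\gamma=(\kappa_f-1)/(\kappa_f+1)$. It holds in consensus problems whose local Hessians are all within relative error $\gamma$ of one matrix, however ill-conditioned that matrix is. For a quadratic with Hessian $Q$, it follows from the strengthened Cauchy–Schwarz inequality [10],
$$
(x^\top Qy)^2\le\gamma^2(x^\top Qx)(y^\top Qy),\qquad x\in\mathcal N(E),\ y\in\mathcal R(E), \tag{2}
$$
by taking $B=PQP+P_\perp QP_\perp$. With $\|x\|_B^2=x^\top Bx$, Assumptions 2 and 3 give
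$$
\tfrac{m}{1+\gamma}I\preceq B\preceq\tfrac{L}{1-\gamma}I,\qquad
\|\nabla f(x)-\nabla f(y)-B(x-y)\|_{B^{-1}}\le\gamma\|x-y\|_B. \tag{3}
$$

### A. Algorithm representation

A *linear-span algorithm* starts from zero and works in exact arithmetic. In iteration $k\ge0$, it evaluates the gradient at a point $x^k$ and then multiplies one vector by $E$. Every vector that it forms is a linear combination of the gradients and products obtained so far. The coefficients may depend on $k$ and on the data.

The algorithm is *$p$-periodic* if it is a linear recursion on finitely many state vectors whose coefficients depend only on the class parameters and on $k \bmod p$. It is *LTI* if $p=1$. An LTI algorithm satisfies
$$
x^k=\sum_{j=1}^k h_j(E)\,\nabla f(x^{k-j}),\qquad \deg h_j\le j, \tag{4}
$$
for some real polynomials $h_j$. The degree bound holds because a gradient that is $j$ iterations old has been multiplied by $E$ at most $j$ times. The algorithm of [1] has this form. The form also allows infinite memory and any number of parallel products per iteration.

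We use the delay variable $\lambda=z^{-1}$ and write $\hat x=\sum_k x^k\lambda^k$. Then (4) reads $\hat x=h(\lambda,E)\widehat{\nabla f}$, where $h(\lambda,\sigma)=\sum_jh_j(\sigma)\lambda^j$ is the scalar transfer function of [1].

### B. Performance specification

An algorithm *converges at rate* $\rho\in(0,1)$ on a class if
$$
\|x^k-x^\star\|\le M\rho^k\|\nabla f(0)\|,\qquad k\ge0,
$$
with one constant $M$ for the whole class. Both $\|x^\star\|$ and $\|\nabla f(x^\star)\|$ are bounded by fixed multiples of $\|\nabla f(0)\|$. We express rates through the *time constant*
$$
\tau=(1+\rho)/(1-\rho),
$$
which measures the number of iterations per digit up to a constant factor. The guarantee in [1] is $\tau=\kappa_f$.

## III. Time-invariant algorithms

We first show that convergence restricts the phase difference between the two subsystems. We then convert this restriction into a lower bound on $\tau$ and synthesize a matching algorithm.

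### A. From convergence to a phase constraint

The loop transformation of [1] replaces $h$ by the power series $\bar h=(1-Lh)/(1-mh)$. The two interpolation conditions below are those of [1, Prop. 1].

**Lemma 1.** Let (4) converge at rate $\rho$ on the quadratic problems in $\mathcal P_\gamma$ with $n=2$, and let $\sigma\in[\underline\sigma,\bar\sigma]$. In the disk $|\lambda|<1/\rho$, the functions $\bar h(\cdot,0)$ and $\bar h(\cdot,\sigma)$ are analytic, omit $(-\infty,0]$, and satisfy
$$
\bar h(1,\sigma)=1,\qquad \bar h(1,0)=\kappa_f,\qquad
|\arg\bar h(\lambda,0)-\arg\bar h(\lambda,\sigma)|<\nu\pi .
$$

*Proof.* Take $E=\operatorname{diag}(\sigma,0)$ and $f(x)=\frac12x^\top Qx-b^\top x$. Put $H=h(\lambda,E)$ and $\bar H=\bar h(\lambda,E)$. As power series,
$$
(1-\lambda)\hat x=-G_Qb,\qquad G_Q=(I-HQ)^{-1}H.
$$
For every admissible $Q$, convergence implies that $G_Q$ is analytic in the disk and that $-G_Q(1)b=x^\star$. Since $\bar H=I-(L-m)G_{mI}$ and $G_{mI}(1)=\operatorname{diag}(0,-1/m)$, analyticity and the two values follow.

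Let $Z$ be real and symmetric, with $Z_{11},Z_{22}\ge0$ and $Z_{12}^2\le\gamma^2Z_{11}Z_{22}$. Let $Z_0$ be its diagonal part, and define $Q(Z)=mI+(L-m)(I+Z)^{-1}$. Then
$$
Q((1+\gamma)Z_0)\preceq Q(Z)\preceq Q((1-\gamma)Z_0)\preceq\beta\,Q((1+\gamma)Z_0).
$$
Thus $Q=Q(Z)$ is admissible, with $B=Q((1+\gamma)Z_0)/(1-\gamma)$. The matrix
$$
(I-mH)^{-1}(I-HQ)=(\bar H+Z)(I+Z)^{-1}
$$
has the analytic inverse $I+G_Q(Q-mI)$. Hence
$$
\det(\bar H(\lambda)+Z)\ne0,\qquad |\lambda|<1/\rho. \tag{5}
$$
Taking $Z=cI$ with $c\ge0$ shows that both entries of $\bar H$ omit $(-\infty,0]$.

Suppose that the phase bound fails at some $\lambda$. After relabeling, the diagonal entries of $\bar H$ are $r_1e^{i\phi_1}$ and $r_2e^{-i\phi_2}$, where $\phi_1,\phi_2\in(0,\pi)$ and $\phi_1+\phi_2\ge\nu\pi$. Put
$$
\psi=\tfrac12(\phi_1+\phi_2-\pi)\in[\arccos\gamma,\pi/2),\qquad d=\tfrac12(\phi_1-\phi_2),
$$
and choose $Z_{jj}=r_j\cos d/\sin\psi>0$. Because $\cos d=\sin(\phi_j-\psi)$, the diagonal entries of $\bar H+Z$ are
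$$
e^{i\psi}r_1\sin\phi_1/\sin\psi\qquad\text{and}\qquad e^{-i\psi}r_2\sin\phi_2/\sin\psi.
$$
Their product is positive, and we set $Z_{12}^2$ equal to it. Then $\bar H+Z$ is singular, while
$$
\frac{Z_{12}^2}{Z_{11}Z_{22}}=\frac{\sin\phi_1\sin\phi_2}{\cos^2d}=1-\frac{\sin^2\psi}{\cos^2d}\le\cos^2\psi\le\gamma^2.
$$
This contradicts (5). ∎

### B. From the phase constraint to polynomial approximation

The conditions for $\sigma=0$ and $\sigma>0$ are linked by the degree bound in (4).

**Theorem 1.** Let $\gamma\in[0,1)$. If an algorithm of the form (4) converges at rate $\rho$ on the quadratic problems in $\mathcal P_\gamma$ with $n=2$, then
$$
\tau\ \ge\ \kappa_f^{\alpha}\sqrt{\kappa_E}.
$$

*Proof.* Call a power series in $\lambda$ *graded* if its $j$th coefficient is a polynomial in $\sigma$ of degree at most $j$. This property is preserved by sums, products, and composition with functions that are analytic at the constant term. Hence $\bar h$ is graded, and so is
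$$
F(\lambda,\sigma)=\exp\frac{\log\bar h(\lambda,0)-\log\bar h(\lambda,\sigma)}{\nu}.
$$
We have $F(0,\sigma)=F(\lambda,0)=1$. For $\sigma\in[\underline\sigma,\bar\sigma]$, Lemma 1 shows that $F$ is analytic in $|\lambda|<1/\rho$, omits $(-\infty,0]$, and satisfies $F(1,\sigma)=K:=\kappa_f^{1/\nu}$. Define
$$
\Phi=1+t(\sigma)(F-1),\qquad t(\sigma)=\frac{\bar\sigma(\sigma-\underline\sigma)}{\sigma(\bar\sigma-\underline\sigma)}.
$$
Every coefficient of $F-1$ is divisible by $\sigma$, so $\Phi$ is graded. On $[\underline\sigma,\bar\sigma]$ we have $0\le t\le1$. The slit plane is star-shaped about $1$, so $\Phi$ also omits $(-\infty,0]$.

Therefore the graded series $\Phi^{-1/2}=\sum_ja_j(\sigma)\lambda^j$ has $a_0=1$ and positive real part in the disk. Carathéodory's coefficient inequality gives $|a_j(\sigma)|\le2\rho^j$ on $[\underline\sigma,\bar\sigma]$.

For $r>1$, let $\Omega_r$ be the interior of the ellipse with foci $\underline\sigma,\bar\sigma$ and major semiaxis $(\bar\sigma-\underline\sigma)(r+1/r)/4$. Bernstein's inequality bounds a polynomial of degree at most $j$ on $\Omega_r$ by $r^j$ times its maximum modulus on $[\underline\sigma,\bar\sigma]$. Thus $A=\sum_ja_j$ is analytic in $\Omega_{1/\rho}$. On the interval we have $A^2=1/\Phi(1,\cdot)$, so throughout $\Omega_{1/\rho}$,
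$$
A(\sigma)^2\,l(\sigma)=\sigma,\qquad l(\sigma):=\sigma+(K-1)\,\sigma t(\sigma).
$$
The function $l$ is affine, with $l(\underline\sigma)=\underline\sigma$, $l(\bar\sigma)=K\bar\sigma$, and $l(0)\ne0$. Its zero therefore lies outside $\Omega_{1/\rho}$, which means that
$$
\frac{K\kappa_E+1}{K\kappa_E-1}\ \ge\ \frac{\rho+1/\rho}{2}=\frac{\tau^2+1}{\tau^2-1}.
$$
Hence $\tau^2\ge K\kappa_E$. ∎

**Remark 1.** For $\gamma=0$, only Hessians that are multiples of the identity are needed. The bound $\kappa_f^{1/4}\sqrt{\kappa_E}$ thus holds even for consensus between two agents with the same unknown curvature and an unknown link weight. If $\ell$ consecutive products are allowed per iteration, as in [2], then $\deg h_j\le\ell j$ and the proof applies with $\rho^{1/\ell}$ in place of $\rho$.

### C. Algorithm synthesis

Our designs use a dynamic approximation of $P$, namely the momentum filter familiar from dynamic average consensus [11]. With $q=1-\kappa_E^{-1/2}$, let
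$$
\Pi(\lambda,\sigma)=\frac1{1+\sigma g(\lambda)},\qquad g(\lambda)=\frac{\lambda}{\bar\sigma(1-\lambda)(1-q^2\lambda)}.
$$
Applying $\Pi(\lambda,E)$ takes one product per step, and $\Pi(\lambda,0)=1$.

**Lemma 2.** For $\sigma\in[\underline\sigma,\bar\sigma]$ and $|\lambda|\le1+1/(2\sqrt{\kappa_E})$,
$$
|\Pi(\lambda,\sigma)|\le8\sqrt{\kappa_E}\,|1-\lambda|.
$$

*Proof.* Since $1+q^2-\sigma/\bar\sigma\in[0,2q]$, there is an $\omega\in[0,\pi/2]$ such that
$$
\Pi=\frac{(1-\lambda)(1-q^2\lambda)}{(1-qe^{i\omega}\lambda)(1-qe^{-i\omega}\lambda)}.
$$
Both factors of the denominator have modulus at least $(1-q)/2$. Let $d$ be the larger modulus. Their half-sum and half-difference give $|1-q\lambda\cos\omega|\le d$ and $q|\lambda|\sin\omega\le d$. Hence
$$
|1-q^2\lambda|\le|1-q\lambda\cos\omega|+q|\lambda|(1-\cos\omega)+q|\lambda|(1-q)\le4d.\qquad∎
$$

To approach the phase limit in Lemma 1, we give one subsystem a phase lead and the other a phase lag, each close to $\nu\pi/2$. This is Bode's idea of loop shaping with a fractional slope [12]. Rescale $f$ so that $mL=1$, and set
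$$
\Lambda=\beta\sqrt{\kappa_f},\qquad \epsilon=\frac{\nu-1}{10},\qquad R=\Big(\frac{11}{\epsilon}\Big)^{1/(\nu-1)},
$$
$$
T=R(16\Lambda)^{1/\nu},\qquad N=\frac{100\,T(\Lambda+\sqrt{\kappa_E})}{\epsilon}.
$$
Introduce
$$
s=1+N(1-\lambda),\qquad u=\frac{s+1}{s+T},\qquad v=1-u,\qquad v_1=\frac{T-1}{T+1},
$$
so that $v=v_1$ at $\lambda=1$. The binomial series of $(1-v)^\nu$ converges uniformly on $|v|\le1$. Let $S(v)$ be a partial sum with error at most $T^{-\nu}$ there. We define
$$
U=S(v)-S(v_1)\frac{v}{v_1},\qquad V=\frac{T\lambda}{s+T},\qquad h=-\frac{UV}{1-\Pi\,(1-U^2)}. \tag{6}
$$
The relation $\hat x=h(\lambda,E)\widehat{\nabla f}$ is equivalent to
$$
\hat x=-\frac VU\,\widehat{\nabla f}-\frac{g}{U^2}\,E\big(\hat x+UV\,\widehat{\nabla f}\big). \tag{7}
$$

**Lemma 3.** We have $U\ne0$ at $\lambda=0$. Moreover, there is a constant $\Gamma$ with $\gamma\Gamma<1$ such that, for every problem in $\mathcal P_\gamma$, the matrix $G=(I-h(\lambda,E)B)^{-1}h(\lambda,E)$ has no poles in $|\lambda|\le1+1/N$ and satisfies $\|B^{1/2}GB^{1/2}\|\le\Gamma$ there.

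*Proof.* See the Appendix. ∎

In particular, $V/U$ and $g/U^2$ are strictly causal rational filters. Hence (7) is an explicit LTI algorithm with one gradient and one product per iteration.

**Theorem 2.** Let $\gamma\in[0,1)$. Algorithm (7) converges on $\mathcal P_\gamma$ with
$$
\tau=2N+1\le C\kappa_f^{\alpha}\big(\sqrt{\kappa_f}+\sqrt{\kappa_E}\big).
$$
For $\kappa_E\ge\kappa_f/2$, this matches Theorem 1 up to a factor that depends only on $\gamma$.

*Proof.* Let $e^k=x^k-x^\star$ and $c=\nabla f(x^\star)-Bx^\star$. By (3), $\nabla f(x^k)=Bx^k+c+w^k$ with $\|w^k\|_{B^{-1}}\le\gamma\|e^k\|_B$. Since $U$ vanishes at $\lambda=1$, we have $G(1)=-B^{-1}P$. The optimality conditions then give $G(1)c=x^\star$, and so
$$
\hat e=G\hat w+\frac{G(\lambda)-G(1)}{1-\lambda}\,c.
$$
Let $\mathcal E^2=\sum_{k\le k_0}(1+1/N)^{2k}\|e^k\|_B^2$. Causality and Parseval's identity on the circle $|\lambda|=1+1/N$ yield
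$$
\mathcal E\le\gamma\Gamma\mathcal E+2N\Gamma\|c\|_{B^{-1}}.
$$
Since $\gamma\Gamma<1$ and $k_0$ is arbitrary, the algorithm converges at rate $N/(N+1)$. ∎

## IV. Time-varying algorithms

### A. From one gradient sequence to two

In an LTI algorithm, a single sequence of gradients must both compensate for the curvature of $f$ and estimate the multiplier $\nabla f(x^\star)$. A periodic algorithm can interleave two sequences. We use them to follow the map
$$
\Psi(x)=P\,\nabla f^*\big(P_\perp\nabla f(x)\big),
$$
where $f^*$ is the convex conjugate. This map fixes $x^\star$. For a quadratic, iterating it amounts to the classical Schur-complement preconditioner $PQ^{-1}P$.

To track $\nabla f^*(y)$, we apply Nesterov's method to $f-\langle y,\cdot\rangle$:
$$
x=\frac{\sqrt{\kappa_f}\,\zeta+v}{\sqrt{\kappa_f}+1},\qquad
\zeta\leftarrow x-\frac{\nabla f(x)-y}{L},\qquad
v\leftarrow v+\frac{1}{\sqrt{\kappa_f}}\Big(x-v-\frac{\nabla f(x)-y}{m}\Big). \tag{8}
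$$
From any state $(\zeta,v)$, one step multiplies the potential
$$
W^2=f(\zeta)+f^*(y)-\langle y,\zeta\rangle+\tfrac m2\|v-\nabla f^*(y)\|^2 \tag{9}
$$
by at most $1-\kappa_f^{-1/2}$; see [13, Sec. 4.5].

Let $\phi(\lambda,\sigma)$ be a causal rational filter, and let $\phi_0=\phi(\lambda,0)$. The algorithm runs in cycles $i=0,1,\dots$, and in this section $\lambda$ is the delay by one cycle. All states start at zero. Cycle $i$ has four steps.

1. Feed $\nabla f(\xi^i)$ to the filter $\phi_0I-\phi(\lambda,E)$, obtaining $y^i$.
2. Take $\ell$ further steps of (8) with $y=y^i$, obtaining $\zeta^i$.
3. Feed $\zeta^i$ to the filter $\phi(\lambda,E)$, obtaining $\chi^i$.
4. Set $\xi^{i+1}=\xi^i+\eta(\chi^i-\xi^i)$.

In iterations that need no gradient, we set $x^k=\xi^i$.

**Proposition 1.** There is a $\delta\in(0,1/\beta]$, depending only on $\gamma$, with the following property. Let $D\ge1$, $\ell D\ge\sqrt{\kappa_f}$, and $\eta=\delta/D$. Suppose that, for $|\lambda|\le1+1/D$ and $\sigma\in[\underline\sigma,\bar\sigma]$,
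$$
|\phi_0|\le2,\qquad |1-\phi_0|\le D|1-\lambda|,\qquad |\phi(\lambda,\sigma)|\le\frac{\delta}{\sqrt{\kappa_f}},\qquad \phi(1,\sigma)=0. \tag{10}
$$
If a cycle takes $p$ iterations, then the algorithm converges on $\mathcal P_\gamma$ with $\tau\le CpD$.

*Proof.* See the Appendix. ∎

**Theorem 3.** Let $\gamma\in[0,1)$.

(i) For every even $p\ge2$, a $p$-periodic algorithm with $O(p)$ state vectors converges on $\mathcal P_\gamma$ with
$$
\tau\le Cp^2\big(\kappa_f^{1/p}\sqrt{\kappa_E}+\sqrt{\kappa_f}\big).
$$

(ii) A periodic algorithm, whose period depends on the class parameters, converges on $\mathcal P_\gamma$ with
$$
\tau\le C\big(\sqrt{\kappa_E}\log\kappa_f+\sqrt{\kappa_f}\big).
$$

*Proof.* (i) Write $p=2j$ and choose
$$
\phi=(\psi\,\Pi)^j,\qquad \psi=\frac1{1+K(1-\lambda)},\qquad K=\frac{24}{\delta}\kappa_f^{1/p}\sqrt{\kappa_E}+\sqrt{\kappa_f},
$$
with $D=4jK$ and $\ell=1$. On $|\lambda|\le1+1/D$, we have $|\psi|^i\le(1-\frac1{4j})^{-j}\le\frac43$ for $1\le i\le j$. The identity $1-\psi=K(1-\lambda)\psi$ then gives
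$$
|1-\psi^j|\le D|1-\lambda|,\qquad |(1-\lambda)\psi|\le3/K.
$$
By Lemma 2, $|\phi|\le(24\sqrt{\kappa_E}/K)^j\le\delta/\sqrt{\kappa_f}$ on $[\underline\sigma,\bar\sigma]$, so (10) holds. Each half of a cycle uses one gradient followed by $j$ products. A cycle therefore takes $p$ iterations.

(ii) A scaled Chebyshev polynomial $r$ of degree at most $C\sqrt{\kappa_E}\log\kappa_f$ satisfies $r(0)=1$ and $|r|\le\delta/(6\sqrt{\kappa_f})$ on $[\underline\sigma,\bar\sigma]$. Take
$$
\phi=\frac{(1-\lambda)\,r(\sigma)}{1-\lambda r(\sigma)},\qquad D=1,\qquad \ell=\lceil\sqrt{\kappa_f}\rceil.
$$
This is the multi-consensus tracking filter used in [14], which applies $r(E)$ once per cycle. We have $\phi_0=1$, and $|\phi|\le6|r|$ on $[\underline\sigma,\bar\sigma]$ for $|\lambda|\le2$. Thus (10) holds, with $p\le2\deg r+\ell$. ∎

**Remark 2.** Let $\kappa_E\ge\kappa_f/2$. Period four beats every LTI algorithm by a power of $\kappa_f$ for each fixed $\gamma>0$, and period six does so for $\gamma=0$. When $\kappa_f=\kappa_E=\kappa$, the LTI limit $\kappa^{1/2+\alpha}$ compares with $\sqrt\kappa\log\kappa$ in part (ii). This gap is arbitrarily close to quadratic for fixed $\gamma$ near one.

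### B. A lower bound for all linear-span algorithms

The logarithm in Theorem 3 cannot be removed. The proof uses a chain in the manner of [7], [8], [15], with the stiff terms placed where the null vectors of $E$ are small.

**Theorem 4.** Let $\gamma\in(0,1)$. Every linear-span algorithm that converges at rate $\rho$ on the quadratic problems in $\mathcal P_\gamma$ satisfies
$$
\tau\ \ge\ \max\Big\{\sqrt{\kappa_f},\ \frac{\sqrt{\kappa_E}\,\log\kappa_f}{16\log(24/\gamma^2)}\Big\}.
$$

*Proof.* For $E=0$, every quadratic satisfies Assumption 3. The first term is therefore Nesterov's lower bound $\rho\ge(\sqrt{\kappa_f}-1)/(\sqrt{\kappa_f}+1)$ for unconstrained quadratics [15].

For the second term, let
$$
\theta=\frac{\sqrt{\kappa_E}-1}{\sqrt{\kappa_E}+1},\qquad N=\Big\lfloor\frac{\log\kappa_f}{4\log(1/\theta)}\Big\rfloor.
$$
Since $\kappa_E\ge4$, we have $N+1>\sqrt{\kappa_E}\log\kappa_f/16$. If $N=0$, the claim follows from $\tau\ge1$. Assume that $N\ge1$.

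*Construction.* On a cell $\mathbb R^{3N}$, define $(Ax)_j=x_{j+1}-\theta x_j$ for $1\le j<3N$. By Gershgorin's theorem, the eigenvalues of $AA^\top$ lie in $[(1-\theta)^2,(1+\theta)^2]$. Hence $\bar\sigma A^\top A/(1+\theta)^2$ satisfies Assumption 1. Its null space is spanned by a unit vector $w$ with entries proportional to $\theta^j$.

Let $a$ and $b$ be the restrictions of $w$ to the first and last thirds of the cell, scaled so that $a^\top w=b^\top w=1$. Then $\|a\|^2\le3$ and $\|b\|^2\le3\theta^{-4N}\le3\kappa_f$. Let $E$ be the direct sum of $J$ such cells, with subscripts now indicating the cell. With $\mu=\gamma^2/12$, define
$$
f(x)=\frac m2\|x\|^2+\frac{m\mu}2\sum_{i<J}\big(b_i^\top x-a_{i+1}^\top x\big)^2-m\,a_1^\top x.
$$

*Admissibility.* Write the Hessian as $m(I+S)$, where $S\succeq0$. The vectors $b_i-a_{i+1}$ have disjoint supports, so $\|S\|\le3\mu(1+\kappa_f)\le\kappa_f-1$. For $x=\sum_it_iw_i\in\mathcal N(E)$,
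$$
x^\top Sx=\mu\sum_{i<J}(t_i-t_{i+1})^2\le\gamma^2\|x\|^2.
$$
For $y\in\mathcal R(E)$, we have $x^\top(I+S)y=x^\top Sy$. The Cauchy–Schwarz inequality for $S$ now gives (2).

*The solution.* We have $x^\star=\sum_it_iw_i$, where $(I+\mu\mathcal L)t=(1,0,\dots,0)^\top$ and $\mathcal L$ is the Laplacian of a path. This is an M-matrix system, so $t\ge0$. Its rows give $(1+2\mu)t_1\ge1$ and $(1+2\mu)t_{i+1}\ge\mu t_i$. Hence $t_J\ge(\mu/2)^J$.

*Propagation.* Consider the largest coordinate index that is nonzero in any vector formed so far. A product with $E$ raises it by at most one. A gradient cannot move it into or across the middle third of a cell. There are $JN$ middle coordinates, so $x^{JN}$ vanishes on the last third of cell $J$. Consequently,
$$
\sqrt3\,mM\rho^{JN}\ \ge\ \|x^{JN}-x^\star\|\ \ge\ (\mu/2)^J/\sqrt{3\kappa_f}.
$$
Letting $J\to\infty$ gives $\rho^N\ge\gamma^2/24$. Finally,
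$$
\tau\ge\frac{2}{\log(1/\rho)}\ge\frac{N+1}{\log(24/\gamma^2)}.\qquad∎
$$

## V. Concluding remarks

Under linear equality constraints, the limits of LTI synthesis need not be limits of gradient methods. For fixed $\gamma\in(0,1)$, time-varying algorithms can keep the accelerated time constant $O(\sqrt{\kappa_f})$ exactly when $\kappa_E=O(\kappa_f/\log^2\kappa_f)$. LTI algorithms can keep it only if $\kappa_E=O(\kappa_f^{1-2\alpha})$, where $1-2\alpha<1/2$.

The constants in our upper bounds are large and grow as $\gamma\to1$, and the order of algorithm (7) may grow with $\kappa_f$. These algorithms establish the exponents and are not tuned for practice. We have not determined the optimal LTI rate for $\kappa_E\ll\kappa_f$, or the best exponent for a given period $p\ge2$.

## Appendix

### Proof of Lemma 3

On the disk $|\lambda|\le1+1/N$ we have $\operatorname{Re}s\ge0$. Hence
$$
|v|\le1-\tfrac1T,\qquad \tfrac1T\le|u|\le1,\qquad |V|\le2,\qquad |1-\lambda|\,|v|\le\frac{T|u|}{N}. \tag{11}
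$$
The Taylor coefficients of $(1-v)^\nu$ of order at least two are nonnegative and sum to $\nu-1$. Thus $|1-S(v)|\le3|v|$. Also $T\ge110$, $v_1\ge\frac12$, and $|S(v_1)|\le5T^{-\nu}$. It follows that
$$
|U-u^\nu|\le11\,T^{-\nu},\qquad |1-U|\le4|v|,\qquad |U|\le2. \tag{12}
$$
For $\sigma\in[\underline\sigma,\bar\sigma]$, Lemma 2, (11), and (12) give
$$
|\Pi\,(1-U^2)|\le96\sqrt{\kappa_E}\,T|u|/N\le\epsilon|u|. \tag{13}
$$
If $|u|\le\frac12$, then $|v|\ge\frac12$, and (11) gives
$$
|1-\lambda|\le2\epsilon|u|. \tag{14}
$$
Consequently, (14) also holds whenever $|1-\lambda|\le\epsilon$.

Put $X=-h(\lambda,E)$. On $\mathcal N(E)$ it equals $V/U$. On $\mathcal R(E)$, its eigenvalues are $UV$ divided by numbers within $\epsilon|u|$ of one. Except at finitely many $\lambda$,
$$
B^{1/2}GB^{1/2}=-\big(I+B^{-1/2}X^{-1}B^{-1/2}\big)^{-1}.
$$
This matrix is block diagonal with respect to the two subspaces. By (3), $\|B\|\le\Lambda$ and $\|B^{-1}\|\le(1-\gamma)\Lambda$. We therefore have three ways to bound a block.

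- (a) If $\|X\|\le1/(2\Lambda)$ on the block, its norm is at most $1$.
- (b) If $\|X^{-1}\|\le1/(2\Lambda)$ on the block, its norm is at most $2/(1+\gamma)$.
- (c) If the eigenvalues of $X$ on the block lie in a convex cone inside the sector $|\arg w|\le\nu\pi/2-2\epsilon/T$, its norm is at most $1/\sin(\arcsin\gamma+2\epsilon/T)$.

For (c), note that $X$ is normal, so the numerical range of $B^{-1/2}X^{-1}B^{-1/2}$ lies in the complex conjugate of that cone. The stated sine is the distance from $-1$ to the sector. The largest of the three bounds, $\Gamma$, satisfies $\gamma\Gamma<1$. It remains to show that one of them always applies. Let $r=T|u|$.

*Low frequencies: $r\le R$.* Here $|u|\le\frac14$, so (14) gives $|V|\ge|\lambda||v|\ge\frac12$. By (12), $|U|\le2(R/T)^\nu=1/(8\Lambda)$. Thus (a) holds on $\mathcal R(E)$ and (b) holds on $\mathcal N(E)$.

*High frequencies: $|1-\lambda|\ge\epsilon$.* Here $|s+T|\ge\epsilon N$, so $|V|\le1/(50\Lambda)$ and $|1-U|\le0.04$. Thus (a) holds on both blocks. This case includes $\lambda=0$, so $U\ne0$ there.

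*Middle frequencies: $r>R$ and $|1-\lambda|<\epsilon$.* By symmetry, assume that $\operatorname{Im}s\ge0$. Let $\phi_1=\arg(s+1)$ and $\phi_T=\arg(s+T)$, so that $0\le\phi_T\le\phi_1<\pi/2$. The two numbers $u^{\pm\nu}T/(s+T)$ have arguments of modulus at most $\nu\phi_1-(\nu-1)\phi_T$. This falls short of $\nu\pi/2$ by at least
$$
\nu\cos\phi_1+(\nu-1)\sin\phi_T\ \ge\ \frac1{|s+1|}+(\nu-1)|u|\ \ge\ 10\,\epsilon\mu,
$$
where $\mu=\max\{|u|,1/r\}\in[1/T,1]$. We used $\cos\phi_1+\sin\phi_T\ge|u|$ and $1/r\le1/T+1/|s+1|$.

The eigenvalues of $X$ differ from these two numbers by the factors $\lambda$, $(U/u^\nu)^{\pm1}$, and, on $\mathcal R(E)$, $(1-\Pi(1-U^2))^{-1}$. By (12),
$$
|U/u^\nu-1|\le11r^{-\nu}\le\epsilon/r.
$$
Combining this with (13), (14), and $|\arg(1+w)|\le2|w|$ for $|w|<1$, the factors change the argument by at most $8\epsilon\mu<\pi/2$. Thus (c) holds on both blocks.

Finally, a rational matrix that is bounded on the closed disk outside a finite set has no poles there. ∎

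### Proof of Proposition 1

We measure points in $\|\cdot\|_B$, and gradients and multipliers in $\|\cdot\|_{B^{-1}}$. In these norms, $P$ is an orthogonal projector, and $\nabla f$, $\nabla f^*$, and $\Psi$ are $C$-Lipschitz.

Fix a horizon $i_0$ and put $\varrho=1+\eta/(4\beta)\le1+1/(4D)$. For a sequence $w$, define
$$
[w]^2=\sum_{i=0}^{i_0}\varrho^{2i}\|w^i\|^2,\qquad \Delta w^i=w^i-w^{i-1},\qquad w^{-1}=0.
$$
We write $A\lesssim A'$ if $A\le CA'+M\|\nabla f(0)\|$. Here $C$ depends only on $\gamma$, and in particular not on $\delta$, while $M$ is independent of the problem and of $i_0$. Initial values are absorbed in the last term. We use two elementary facts.

- If $0\le A_i\le cA_{i-1}+b_i$ and $0\le c\varrho<1$, then $[A]\le(A_{-1}+[b])/(1-c\varrho)$.
- The square root of a nonnegative function with a $C$-Lipschitz gradient is $\sqrt{C/2}$-Lipschitz.

Our goal is to bound $\mathcal E=[\xi-x^\star]+[\chi-x^\star]$.

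*Step 1: the filters.* By (3), the condition number of $B$ is at most $\beta\kappa_f$. Parseval's identity and (10) therefore give, for any sequence $w$ and constant vector $\bar w$,
$$
[\phi_0w]\le2[w],\qquad [\phi_0w-w]\le D[\Delta w],\qquad [\phi(\lambda,E)P_\perp w]\le\sqrt\beta\,\delta\,[w-\bar w]+M\|\bar w\|. \tag{15}
$$
The last inequality uses $\phi(1,\sigma)=0$, which implies $|\phi/(1-\lambda)|\le D$ on the disk by the maximum principle.

Let $a^i=\nabla f(\xi^i)$. The update of $\xi$ gives $[\Delta\xi]\le2\eta\mathcal E$, and so $[\Delta a]\lesssim\eta\mathcal E$. We have $y=\phi_0P_\perp a-\phi(\lambda,E)P_\perp a$ and $D\eta=\delta$. Applying (15) to $a$, with $\bar w=\nabla f(x^\star)$, and to $\Delta a$, with $\bar w=0$, yields
$$
[y-P_\perp a]\lesssim\delta\mathcal E,\qquad [\Delta y]\lesssim\eta\mathcal E. \tag{16}
$$

*Step 2: the inner method.* Let $\zeta_\circ^i=\nabla f^*(y^i)$. By (16),
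$$
[\zeta_\circ-x^\star]\lesssim\mathcal E,\qquad [\Delta\zeta_\circ]\lesssim\eta\mathcal E.
$$
The function $W$ in (9) is $C$-Lipschitz in $y$, by the second fact and $mI\preceq2B$. Since $\ell D\ge\sqrt{\kappa_f}$, its value at the end of cycle $i$ satisfies
$$
W_i\le e^{-1/(2D)}\big(W_{i-1}+C\|\Delta y^i\|\big).
$$
Also $\varrho e^{-1/(2D)}\le1-1/(5D)$ and $\|\zeta^i-\zeta_\circ^i\|\le CW_i$. Hence
$$
[\zeta-\zeta_\circ]\lesssim[W]\lesssim D[\Delta y]\lesssim\delta\mathcal E.
$$
Applying (15) to $\zeta_\circ$ and to $\zeta-\zeta_\circ$ gives $[\chi-P\zeta_\circ]\lesssim\delta\mathcal E$. Together with (16), this shows that
$$
\chi^i=\Psi(\xi^i)+d^i,\qquad [d]\lesssim\delta\mathcal E. \tag{17}
$$

*Step 3: descent of the exact map.* Let $x\in\mathcal N(E)$, and put $b=P\nabla f(x)$ and $o=x-\nabla f^*(P_\perp\nabla f(x))$. Then $\Psi(x)-x=-Po$ and $b=\nabla f(x)-\nabla f(x-o)$. Strong convexity and cocoercivity give
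$$
\langle b,o\rangle\ge(1-\gamma)\|o\|^2,\qquad
\langle b,o\rangle\ge\frac{\|b\|^2}{1+\gamma}\ge\frac2\beta\big(f(x)-f(x^\star)\big).
$$
Since $\eta\le1/\beta$,
$$
f(x-\eta Po)\le f(x)-\eta\langle b,o\rangle+\tfrac{1+\gamma}2\eta^2\|o\|^2\le f(x)-\tfrac\eta\beta\big(f(x)-f(x^\star)\big).
$$
On $\mathcal N(E)$, the function $Y=\sqrt{f-f(x^\star)}$ is $1$-Lipschitz and satisfies $\|x-x^\star\|\le CY(x)$. The exact step multiplies it by at most $1-\eta/(2\beta)$.

*Step 4: closing the loop.* By (17), $P_\perp\xi^{i+1}=(1-\eta)P_\perp\xi^i+\eta P_\perp d^i$. Hence $[P_\perp\xi]\lesssim[d]$. Step 3 and the Lipschitz continuity of $\Psi$ give
$$
Y(P\xi^{i+1})\le\Big(1-\frac{\eta}{2\beta}\Big)Y(P\xi^i)+\eta\big(\|d^i\|+C\|P_\perp\xi^i\|\big).
$$
Since $\varrho(1-\frac\eta{2\beta})\le1-\frac\eta{4\beta}$, we obtain $[\xi-x^\star]\lesssim[d]$. Using (17) once more,
$$
\mathcal E\le C\delta\,\mathcal E+M\|\nabla f(0)\|.
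$$
Choose $\delta\le1/\beta$ so that $C\delta\le\frac12$. Then $\mathcal E\le2M\|\nabla f(0)\|$ for every horizon.

It follows that $\xi^i-x^\star$, $\zeta_\circ^i-x^\star$, $W_i$, and $\Delta y^i$ are all $O(\varrho^{-i}\|\nabla f(0)\|)$, uniformly over $\mathcal P_\gamma$. The potential (9) does not increase during the inner steps, so the query points of (8) approach $x^\star$ at the same rate. The rate per iteration is thus $\varrho^{-1/p}$, and
$$
\tau\le1+2p/\log\varrho\le CpD.\qquad∎
$$
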